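# A counting proof of the bounds for local risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vapnik and Bottou bounded the risk of a learning algorithm near a given point, uniformly over the decision rule and the size of the neighborhood. We give a short proof of their bounds for pattern recognition and for regression, with the stated constants.

The probabilistic part of the proof is a single count of subsets, evaluated in two ways. It needs no symmetrization lemma, no random signs and no concentration inequality. The only result quoted is Sauer's combinatorial lemma.

## 1 Introduction.

A learning algorithm is *local* when it tries to be accurate only near a given point, and lets the data decide how near. This freedom must be supported by a bound which holds at once for all decision rules and all neighborhoods. The main result of (Vapnik & Bottou, 93), their Theorem 6, is such a bound for pattern recognition. Their Theorem 7 is its companion for regression.

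The difficulty of both theorems lies in uniform convergence inequalities which that paper imports from (Vapnik, 82). The central one compares the probability $P(A)$ of an event with its frequency $\nu(A)$ on $l$ examples:

$$\Pr\Big\{\exists A\in\mathcal A:\ P(A)-\nu(A)>\epsilon\sqrt{P(A)}\Big\}\le C\,N\,e^{-l\epsilon^2/4}. \tag{1}$$

Here $N$ bounds the number of subsets which the family $\mathcal A$ cuts from $2l$ points.

The standard proof (Anthony & Shawe-Taylor, 93), with $C=4$, replaces $P(A)$ by its frequency on a second sample, swaps the two samples at random, and applies Hoeffding's inequality. The replacement rests on a delicate binomial estimate, supplied in (Greenberg & Mohri, 14). A full account is given in (Cortes, Greenberg & Mohri, 19). The simplest proof we know is that of (Portier, 26), with $C=3/2$. It uses an exponential moment and Jensen's inequality in place of the binomial estimate. It still requires a convexity lemma, random signs, a sub-Gaussian bound, and a second argument for events of frequency zero.

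We avoid these steps by never estimating $P(A)$ on a second sample. We only ask that $m$ additional points *all* fall in $A$, which has probability exactly $P(A)^m$. If $A$ contains $k$ training points, it then contains $k+m$ of the $l+m$ points. In a random order, the last $m$ points all lie among these with probability $\binom{k+m}{m}/\binom{l+m}{m}$. The proof compares these two numbers for an $m$ chosen according to $k$. One inequality results, and it serves for all those imported by Vapnik and Bottou.

Several ingredients are old. Enlarging the sample and permuting it is the idea of (Vapnik & Chervonenkis, 71). Reading a power of a probability as an event about additional points, and evaluating it by symmetry, is familiar from scenario optimization (Campi & Garatti, 08). Second samples of adjustable size appear in (Catoni, 04) and in (Leboeuf, LeBlanc & Marchand, 21). The latter also sorts events by the number of training errors and counts exactly, but it fixes the size in advance and keeps the binomial estimate. We have not seen the present count, with $m$ depending on $k$, in earlier work. The use of level sets and the separate treatment of numerator and denominator follow (Vapnik & Bottou, 93).

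Section 2 sets up the problem. Section 3 states two uniform convergence results, whose proofs are in the appendices; the count itself is Appendix 1. Sections 4 and 5 derive the bounds for pattern recognition and regression. Section 6 applies them to nested structures.

## 2 The Local Risk.

Let $z_1,\dots,z_l$ be independent examples $z=(x,y)$ with distribution $F$. For a function $g$ we write

$$Pg=\int g\,dF,\qquad \nu g=\frac1l\sum_{i=1}^l g(z_i),$$

and we write $P(A)$ and $\nu(A)$ when $g$ is the indicator of $A$.

Consider nonnegative loss functions $Q_\alpha=Q(z,\alpha)$, $\alpha\in\Lambda$. The neighborhoods of a fixed point $x_0$ are described by locality functions $K_\beta=K(x,x_0,\beta)$, $\beta\in[0,\infty[$, with values in $[0,1]$. The local risk, defined when $PK_\beta>0$, and the unnormalized empirical local risk are

$$R(\alpha,\beta,x_0)=\frac{P(Q_\alpha K_\beta)}{PK_\beta},\qquad \mathcal E_l(\alpha,\beta,x_0)=\nu(Q_\alpha K_\beta). \tag{2}$$

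We shall bound the numerator of $R$ from above and its denominator from below.

Throughout, $0<\eta<1$. We make explicit three conventions which are tacit in the original paper.

- The events under discussion are measurable, as is automatic for countable families.
- An upper bound with a vanishing denominator is read as $+\infty$.
- The expression $h(\ln\frac{2l}{h}+1)$ is used only for $h\le 2l$. Beyond this range it decreases with $h$ and eventually becomes negative.

## 3 Uniform Convergence by Counting.

**Definition 1.** The *traces* of a family of sets $\mathcal A$ on points $z_1,\dots,z_n$ are the distinct sets of indices $\{i: z_i\in A\}$, $A\in\mathcal A$. The *VC-dimension* of $\mathcal A$ is the largest $n$ for which some $n$ points yield $2^n$ traces. Indicator functions are identified with sets.

**Definition 2.** For a set of real functions $g$, the VC-dimension is that of the family of all their *level sets* $\{g>t\}$, $t\in\mathbb R$. It is always at least 1.

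Sauer's lemma (Sauer, 72; Vapnik & Chervonenkis, 71) states that a family of VC-dimension $h$ has at most $\Phi(n,h)=\sum_{i\le h}\binom ni$ traces on $n$ points, and that

$$\Phi(n,h)\le (en/h)^h\qquad\text{for } 1\le h\le n. \tag{3}$$

**Theorem 1.** Let $\mathcal A$ have at most $N$ traces on any $2l$ points, and let $\vartheta>0$. With probability at least $1-N\,4^{\,1-l\vartheta}$, every $A\in\mathcal A$ satisfies

$$P(A)-\nu(A)\le\sqrt{2\vartheta\,\big(P(A)+\nu(A)\big)}. \tag{4}$$

The proof is in Appendix 1.

Inequality (4) implies $P(A)-\nu(A)\le 2\sqrt{\vartheta P(A)}$, since only the case $\nu(A)<P(A)$ matters. Theorem 1 therefore contains (1), with $C=4$ and with the base $e$ improved to $4$.

Solving a quadratic in $p-v$ shows that, for $p,v\ge0$,

$$p-v\le\sqrt{2\vartheta(p+v)}\quad\Longleftrightarrow\quad p\le v+\vartheta\Big(1+\sqrt{1+4v/\vartheta}\Big). \tag{5}$$

Now suppose that $0\le g\le1$ and that the sets $\{g>t\}$, $t\ge0$, satisfy (4). We integrate (4) over $t\in[0,1]$. Since the square root is concave, we obtain

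$$Pg-\nu g\le\sqrt{2\vartheta\,(Pg+\nu g)}. \tag{6}$$

For regression only, we need a counterpart of (6) for unbounded functions. It is also a deterministic statement.

**Theorem 2.** Let $g\ge0$, $Pg^2<\infty$ and $s=4\vartheta\le1$. If the sets $\{g>t\}$, $t\ge 0$, satisfy (4), then

$$Pg-\nu g\le c(s)\sqrt{Pg^2},\qquad\text{where } c(s)=\sqrt{s\big(1-\tfrac14\ln s\big)}. \tag{7}$$

The proof is in Appendix 2. The constant is that of (Vapnik, 82). Like (Cortes, Greenberg & Mohri, 19), we use the Cauchy–Schwarz inequality for this step.

In the applications, $\vartheta$ has the form

$$\vartheta(h,\delta)=\frac{H(h)-\ln\delta}{l},\qquad H(h)=h\Big(\ln\frac{2l}{h}+1\Big),\qquad 0<\delta<1.$$

Note that $h\le H(h)\le 2l$. With this value of $\vartheta$, the probability of failure in Theorem 1 satisfies

$$N\,4^{\,1-l\vartheta}\le 4^{\,1+\ln\delta}\le4\delta\qquad\text{whenever } N\le4^{H(h)}. \tag{8}$$

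By (3), a family of VC-dimension $h$ has at most $e^{H(h)}$ traces on $2l$ points, so (8) applies to it.

## 4 The Bound for Pattern Recognition.

Let the locality functions have VC-dimension $h_2$. We begin with the denominator of (2), which does not involve the loss.

The sets $\{K_\beta\le t\}$ have as many traces as their complements. We apply Theorem 1 to them with $\vartheta_2=\vartheta(h_2,\eta/18)$. By (8), except with probability at most $2\eta/9$, they all satisfy $P(A)-\nu(A)\le2\sqrt{\vartheta_2}$. Integration over $t\in[0,1]$ gives $\nu K_\beta-PK_\beta\le2\sqrt{\vartheta_2}$. Hence, for all $\beta$,

$$PK_\beta\ \ge\ \mathcal K(x_0,\beta):=\left(\frac1l\sum_{i=1}^lK(x_i,x_0,\beta)-2\sqrt{\frac{h_2(\ln\frac{2l}{h_2}+1)-\ln\frac{\eta}{18}}{l}}\right)_+ , \tag{9}$$

where $(u)_+=\max\{u,0\}$.

We turn to the numerator. Let the losses $Q_\alpha$ be indicator functions of VC-dimension $h_1$, and put $h=h_1+h_2$ and $\vartheta=\vartheta(h,\eta/24)$. We may assume $\vartheta<1/2$. Otherwise the right hand side of (10) below is at least 1, whereas $R\le1$. Then $h/l\le\vartheta<1/2$, so the number $w=2el/h$ exceeds 8.

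For $t\ge0$ we have $\{Q_\alpha K_\beta>t\}=\{Q_\alpha=1\}\cap\{K_\beta>t\}$. The number of traces of these sets on $2l$ points is therefore at most

$$\Phi(2l,h_1)\,\Phi(2l,h_2)\ \le\ \Phi(4l,h)\ \le\ (2w)^h\ \le\ w^{4h/3}=e^{4H(h)/3}\ \le\ 4^{H(h)}.$$

The first inequality holds because a pair of subsets of two disjoint sets of size $2l$ is determined by its union.

By Theorem 1 and (8), except with probability at most $\eta/6$, inequality (6) holds for all $g=Q_\alpha K_\beta$. We rewrite it by means of (5) and divide by (9). Since $\eta/6+2\eta/9<\eta$, this proves Theorem 6 of (Vapnik & Bottou, 93):

**Theorem 3.** Suppose that the indicator losses have VC-dimension $h_1$ and the locality functions have VC-dimension $h_2$. With probability at least $1-\eta$, for all $\alpha\in\Lambda$ and all $\beta\in[0,\infty[$,

$$R(\alpha,\beta,x_0)\le\frac1{\mathcal K(x_0,\beta)}\left(\mathcal E_l(\alpha,\beta,x_0)+\vartheta\left(1+\sqrt{1+\frac4\vartheta\,\mathcal E_l(\alpha,\beta,x_0)}\right)\right), \tag{10}$$

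where

$$\vartheta=\frac{(h_1+h_2)\big(\ln\frac{2l}{h_1+h_2}+1\big)-\ln\frac{\eta}{24}}{l}.$$

This proof also settles two points in the original derivation. First, the value of $\vartheta$ obtained there, in equation (28), is twice the value stated in the theorem. We have proved the stated, smaller value.

Second, that derivation takes the VC-dimension of a family of intersections to be at most the sum of the two dimensions. This fails in general (cf. Eisenstat & Angluin, 07). On three points, the families $\{123,23,13,1\}$ and $\{123,12,23,3\}$ have dimension 1, and their intersections give all eight subsets. We have instead multiplied the numbers of traces, as is usual (cf. van der Vaart & Wellner, 09). This costs a factor $2^h$, which the base 4 in Theorem 1 absorbs.

## 5 The Bound for Regression Estimation.

Now let the losses be nonnegative real functions, and let $h_1$ denote the VC-dimension of the products $Q_\alpha K_\beta$. The moment condition of (Vapnik & Bottou, 93, equation 21) gives a constant $\tau\ge1$ such that, for all $\alpha$ and $\beta$,

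$$\sqrt{\frac{P(Q_\alpha^2K_\beta)}{PK_\beta}}\le\tau\,R(\alpha,\beta,x_0)<\infty. \tag{11}$$

Put $s=4\vartheta(h_1,\eta/24)$, and write $\mathcal K$ for $\mathcal K(x_0,\beta)$. Only the values of $\beta$ with $\mathcal K>0$ need attention.

Suppose first that $s\le1$. By Theorems 1 and 2 and inequality (8), with probability at least $1-\eta/6-2\eta/9$, both (9) and (7) hold for all $\beta$ and all $g=Q_\alpha K_\beta$. Since $K_\beta^2\le K_\beta$, condition (11) gives

$$\sqrt{Pg^2}\le\frac{\tau\,Pg}{\sqrt{PK_\beta}}\le\frac{\tau\,Pg}{\sqrt{\mathcal K}}.$$

Substituting in (7) and using $R\le Pg/\mathcal K$, we find

$$R(\alpha,\beta,x_0)\le\frac{\mathcal E_l(\alpha,\beta,x_0)}{\mathcal K\,\big(1-\tau c(s)/\sqrt{\mathcal K}\big)_+}. \tag{12}$$

If $s>1$, inequality (12) holds because its denominator vanishes. Indeed, $\mathcal K>0$ forces $\ln(24/\eta)\le l\vartheta_2<l/4$, and together with $H(h_1)\le2l$ this gives $s<9$. The function $c$ increases on $[1,9]$, so $\tau c(s)\ge1\ge\sqrt{\mathcal K}$.

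Setting $\epsilon=\sqrt{s/\mathcal K}$ in (12), we obtain Theorem 7 of (Vapnik & Bottou, 93):

**Theorem 4.** Suppose that the products $Q_\alpha K_\beta$ have VC-dimension $h_1$, that the locality functions have VC-dimension $h_2$, and that (11) holds. With probability at least $1-\eta$, for all $\alpha\in\Lambda$ and all $\beta\in[0,\infty[$,

$$R(\alpha,\beta,x_0)\le\frac{\mathcal E_l(\alpha,\beta,x_0)}{\mathcal K(x_0,\beta)\left(1-\tau\epsilon\sqrt{1-\frac14\ln\big(\epsilon^2\mathcal K(x_0,\beta)\big)}\right)_+}, \tag{13}$$

where

$$\epsilon=2\sqrt{\frac{h_1(\ln\frac{2l}{h_1}+1)-\ln\frac\eta{24}}{l\,\mathcal K(x_0,\beta)}}.$$

## 6 Application to Structural Risk Minimization.

Given nested sets $S_1\subset\dots\subset S_n$ of indicator losses, apply Theorem 3 to each, with its own VC-dimension. With probability at least $1-n\eta$, all $n$ bounds hold together. One may then choose the set, the function and the neighborhood which make (10) smallest, and the bound remains valid for this choice. This is the guarantee behind the local induction principle of (Vapnik & Bottou, 93). Theorem 4 gives the same conclusion for regression.

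## Appendix 1: Proof of Theorem 1.

Put $L=l\vartheta$. We may assume $L>1$, since otherwise the claim is empty. For integers $k\ge0$ let

$$d_k=L+\sqrt{L^2+4Lk},\qquad\text{so that}\qquad d_k^2=2L(2k+d_k).$$

By (5), a set $A$ containing exactly $k$ training points violates (4) if and only if $P(A)>(k+d_k)/l$. Let $B_k$ be the event that $\mathcal A$ contains such a set. We need only consider those $k$ with $k+d_k<l$. For them, the integers $m_k=\lfloor d_k\rfloor-1$ lie between $1$ and $l$, and do not decrease with $k$.

Draw further independent points $z_{l+1},\dots,z_{2l}$ from $F$, and consider the traces of $\mathcal A$ on all $2l$ points. Say that a trace has *type $k$* if it omits exactly $l-k$ of the indices $1,\dots,l+m_k$. As $k$ grows, the number of omitted indices cannot decrease, while $l-k$ strictly decreases. A trace thus has at most one type, and the numbers $N_k$ of traces of type $k$ satisfy

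$$\sum_kN_k\le N. \tag{14}$$

Fix $k$, and write $d=d_k$ and $m=m_k$. Let $X$ be the number of traces of type $k$ which contain $J=\{l+1,\dots,l+m\}$. We evaluate its expectation in two ways.

First, fix a training set in $B_k$, and a set $A$ which witnesses this event. With probability $P(A)^m$, the points indexed by $J$ all fall in $A$. The trace of $A$ then has type $k$ and contains $J$. Hence

$$\mathbb E X\ge\Pr(B_k)\Big(\frac{k+d}{l}\Big)^m. \tag{15}$$

Second, permuting the first $l+m$ points preserves both their distribution and the property of having type $k$. So $\mathbb EX$ is unchanged when $J$ is replaced by any other $m$-element subset of $\{1,\dots,l+m\}$. A trace of type $k$ has $k+m$ elements in this range, and so contains exactly $\binom{k+m}m$ of these subsets. Summing over the subsets gives

$$\binom{l+m}m\,\mathbb EX=\binom{k+m}m\,\mathbb EN_k. \tag{16}$$

We combine (15) and (16), and apply the inequality of arithmetic and geometric means to $k+1,\dots,k+m$, whose average is at most $k+d/2$:

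$$\Pr(B_k)\le\mathbb EN_k\prod_{j=1}^m\frac{k+j}{k+d}\cdot\frac{l}{l+j}\ \le\ \mathbb EN_k\Big(\frac{k+d/2}{k+d}\Big)^m=\frac{\mathbb EN_k}{(1+u)^m},\qquad u=\frac d{2k+d}.$$

Since $0<u\le1$, we have $1+u\ge2^u$ and $um\ge ud-2=2L-2$. Therefore $\Pr(B_k)\le4^{1-L}\,\mathbb EN_k$. Summing over $k$ and using (14) completes the proof. ∎

## Appendix 2: Proof of Theorem 2.

Let $p(t)=P\{g>t\}$. The difference $p(t)-\nu\{g>t\}$ is at most $p(t)$, and by (4) it is at most $\sqrt{s\,p(t)}$. For $0\le p\le 1$,

$$\min\{p,\sqrt{sp}\}=\int_0^p\varphi(u)\,du,\qquad\text{where }\ \varphi(u)=\begin{cases}1&\text{if } u\le s,\\ \frac12\sqrt{s/u}&\text{if } u>s.\end{cases}$$

For $0<u<1$, let $q(u)$ be the length of the interval $\{t\ge0:p(t)>u\}$. This is the decreasing quantile function of $g$. It has the distribution of $g$ when $u$ is uniform, so $\int_0^1q^2=Pg^2$. By Fubini's theorem and the Cauchy–Schwarz inequality,

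$$Pg-\nu g\le\int_0^\infty\!\!\int_0^{p(t)}\varphi(u)\,du\,dt=\int_0^1\varphi(u)\,q(u)\,du\le\Big(\int_0^1\varphi^2\Big)^{1/2}\sqrt{Pg^2}.$$

Finally, $\int_0^1\varphi^2=s-\frac s4\ln s=c(s)^2$. ∎

## References.

- [Anthony & Shawe-Taylor, 93] M. Anthony, J. Shawe-Taylor, *A result of Vapnik with applications*, Discrete Applied Mathematics 47, 1993.
- [Campi & Garatti, 08] M. C. Campi, S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM Journal on Optimization 19(3), 2008.
- [Catoni, 04] O. Catoni, *Improved Vapnik Cervonenkis bounds*, arXiv:math/0410280, 2004.
- [Cortes, Greenberg & Mohri, 19] C. Cortes, S. Greenberg, M. Mohri, *Relative deviation learning bounds and generalization with unbounded loss functions*, Annals of Mathematics and Artificial Intelligence 85, 2019; arXiv:1310.5796.
- [Eisenstat & Angluin, 07] D. Eisenstat, D. Angluin, *The VC dimension of k-fold union*, Information Processing Letters 101, 2007.
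- [Greenberg & Mohri, 14] S. Greenberg, M. Mohri, *Tight lower bound on the probability of a binomial exceeding its expectation*, Statistics and Probability Letters 86, 2014.
- [Leboeuf, LeBlanc & Marchand, 21] J.-S. Leboeuf, F. LeBlanc, M. Marchand, *Improving generalization bounds for VC classes using the hypergeometric tail inversion*, arXiv:2111.00062, 2021.
- [Portier, 26] F. Portier, *A uniform relative deviation inequality for VC-subgraph classes*, arXiv:2607.11719, 2026.
- [Sauer, 72] N. Sauer, *On the density of families of sets*, Journal of Combinatorial Theory A 13, 1972.
- [van der Vaart & Wellner, 09] A. van der Vaart, J. A. Wellner, *A note on bounds for VC dimensions*, High Dimensional Probability V, IMS Collections 5, 2009.
- [Vapnik, 82] V. Vapnik, *Estimation of Dependences Based on Empirical Data*, Springer-Verlag, 1982.
- [Vapnik & Bottou, 93] V. Vapnik, L. Bottou, *Local algorithms for pattern recognition and dependencies estimation*, Neural Computation 5(6), 1993.
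- [Vapnik & Chervonenkis, 71] V. Vapnik, A. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory of Probability and its Applications 16(2), 1971.
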